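\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fM}{\mathfrak M}
\newcommand{\Hel}{\mathsf H^2}
\newcommand{\wid}{\operatorname{wid}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Rate-Optimal Regret for Adversarial MDPs\\ with General Function Approximation\\ and without Bellman Completeness}
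\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning in episodic Markov Decision Processes when the learner's function class, which may be nonlinear, is only assumed to contain the action-value function of every policy. For a class of metric dimension $d$, and an MDP with horizon $H$, $A$ actions and state coverability $C$, we obtain $\widetilde O(\mathrm{poly}(d,H)\sqrt{ACK})$ regret over $K$ episodes. The factor $\sqrt{ACK}$ is optimal. The guarantee covers stochastic losses with bandit feedback and adversarial losses with full feedback. With an additional $\mathrm{poly}(m)$ factor, it also covers adversarial losses from a known $m$-dimensional linear class when only the total loss of each episode is observed. It holds with high probability against an adaptive adversary, and requires no Bellman completeness, no known features for the dynamics and no simulator. The result is statistical: the algorithm is not computationally efficient.
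\end{abstract}

\section{Introduction}

A policy optimization method asks one thing of its function approximator: that it can represent the action-values of whichever policy is being played. The available regret guarantees ask for much more. \citet{sherman2023rate} proved that policy optimization attains $\widetilde O(\sqrt K)$ regret, both for stochastic losses with bandit feedback and for adversarial losses with full feedback. Their model is the linear MDP \citep{jin2020provably}, in which the next-state expectation of \emph{every} function is linear in known features. Results for nonlinear classes typically replace this by Bellman completeness or a similar closure property \citep{xie2023role,liu2023optimistic}, or by a rank condition on the Bellman errors of the whole class \citep{jiang2017contextual,dong2020root}. Such conditions constrain functions that are not the value of any policy, and enlarging the class can destroy them.

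Is it enough to represent the action-values? For a \emph{linear} class, \citet{weisz2023online} showed that a near-optimal policy for a fixed loss can be learned online. For a general class some condition on the MDP is unavoidable, and a standard one is \emph{coverability} \citep{xie2023role}. \citet{mhammedi2024power} showed that realizability and coverability suffice for a fixed loss if the learner can \emph{reset} the MDP to states it has visited.

We show that when all action-values are realizable, coverability suffices in the ordinary online protocol, that the optimal $\sqrt K$ regret is attainable, and that this remains true for adversarial losses. To our knowledge, no $\sqrt K$ bound was known under these assumptions even for a fixed loss.

\subsection{Summary of contributions}

The learner is given a class $\cF$ whose covering number at scale $\alpha$ is at most $(3/\alpha)^d$, for instance a neural network with bounded weights. We assume that $\cF$ contains the action-values of all policies, and that the MDP has state coverability $C$. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:full}) is a high probability regret bound of $\widetilde O(\mathrm{poly}(d,H)\sqrt{ACK})$ in each of the following settings.
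\begin{itemize}
\item \emph{Stochastic losses, bandit feedback.} The loss function is fixed and unknown.
\item \emph{Adversarial losses, full feedback.} The losses are chosen adaptively from an unknown convex set on which realizability holds.
\item \emph{Adversarial losses, aggregate bandit feedback.} The losses are chosen adaptively from a known $m$-dimensional linear class, and the learner sees only their sum along its trajectory. Here the bound also depends polynomially on $m$.
\end{itemize}
The first two are the settings of \citet{sherman2023rate}, with the linear MDP assumption removed. The dependence on $A$, $C$ and $K$ is tight up to logarithmic factors. We do not claim computational efficiency or tight exponents of $d$ and $H$. We also leave open the case of adversarial losses with bandit feedback when the loss class is unknown.

\subsection{Overview of techniques}

The first step is to see that realizability by \emph{any} class of small metric dimension forces a hidden linear structure. Perturbing a policy at a single step moves its action-values inside a ball of some linear space, and $\cF$ cannot contain a ball of dimension above $d$. It follows that all action-values are linear in polynomially many unknown features. Moreover, as in \citet{weisz2023online}, the probability of entering a state is linear in these features whenever the choice of action at that state matters. At other states the dynamics may have arbitrary rank.

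We therefore let a \emph{hypothesis} $z$ specify features, a policy $\pi^z$ and a critic for $\pi^z$, where $\pi^z$ plays a default action wherever $z$ claims that the action does not matter. The difficulty is that there are exponentially many hypotheses. Without completeness, a false critic may look accurate on the data of all other policies and fail only under its own. Refuting such hypotheses one at a time is too slow.

We resolve this in a Bayesian version of the problem, in which each hypothesis is correct with its posterior probability. Consider the matrix whose $(z',z)$ entry is the expected temporal-difference error of critic $z$ under policy $\pi^{z'}$. Its weighted trace controls the regret, and its weighted Frobenius norm is controlled by the information gained in one episode. If it had low rank, the argument of \citet{russo2016information} would apply, but in general it does not. Our main idea is to split it into one matrix for each \emph{window}, meaning the part of the trajectory since the last non-default action. Every hypothesis whose policy can produce a given window claims that the action matters at its first state. Any one of them can then serve as a \emph{witness}: either its features give a low-rank approximation of the window's matrix, or the observations are informative about the witness. Coverability lets us sum over the exponentially many windows.

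A witness knows the expected features of other policies only approximately, and a window may have few witnesses. A direct treatment of these errors loses the $\sqrt K$ rate. We avoid the loss by ordering the witnesses of each window, and by bounding their errors through one uncertainty measure common to all hypotheses. Finally, exploration by optimization turns the Bayesian inequality into an algorithm for the worst case.

\subsection{Additional related work}

\paragraph{Linear MDPs with adversarial losses.}
With full feedback, \citet{sherman2023rate} improved the $K^{3/4}$ rate of \citet{zhong2023theoretical} to $\sqrt K$, and \citet{cassel2024warm} removed their warmup phase. With bandit feedback, \citet{liu2024towards} obtained $\sqrt K$ inefficiently. \citet{liu2026efficient} recently obtained it in polynomial time, with aggregate feedback and an oblivious adversary. These algorithms rely on known features for the dynamics. On linear MDPs their bounds are better than ours, since they do not grow polynomially with $A$.

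\paragraph{Realizability and coverability.}
For a fixed loss, coverability permits online learning when combined with Bellman completeness \citep{xie2023role} or with realizable density ratios \citep{amortila2024harnessing}. With resets, realizability of the optimal action-values suffices \citep{mhammedi2024power}. \citet{ke2026frozen} treat all-policy realizability online, for linear classes and classes of bounded eluder dimension, when the dynamics are deterministic. The work closest to ours is \citet{weisz2023online}. From it we take the idea of playing a default action where actions do not matter, and the perturbation that proves property (c) in Definition~\ref{def:describe}.

\paragraph{Information-theoretic methods.}
Exploration by optimization is due to \citet{lattimore2020exploration} and \citet{lattimore2021mirror}. We use a variant of the high probability Hellinger form of \citet{foster2022complexity}. \citet{liu2025hybrid,liu2025improved} apply related methods to fixed dynamics and adversarial losses, using distributions over groups of models as we do. Their model-free guarantees assume a bilinear structure or Bellman completeness.

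\section{Preliminaries}

\paragraph{Episodic MDPs.}
To treat stochastic and adversarial losses together, we let the MDP emit vector-valued costs. Fix a state set $\cS$, an initial state $s_1$, an action set $\cA$ of size $A\ge2$, a horizon $H$ and a set of cost vectors $\mathcal C\subset[0,1]^m$. The sets $\cS$ and $\mathcal C$ are finite, but their sizes enter none of our bounds. A \emph{model} $M$ specifies for each $(h,s,a)$ the joint law of the cost $c_h\in\mathcal C$ and the next state $s_{h+1}$. We write $P_h(s'|s,a)$ for the transition probabilities and $P_hy(s,a)=\sum_{s'}P_h(s'|s,a)y(s')$.

Policies are Markov and may be randomized. For a function $g$ associated with step $h$, let $g(s,\pi)=\sum_a\pi_h(a|s)g(s,a)$. Values are normalized by the horizon:
\[
Q^\pi_{M,h}(s,a)=\frac1H\,\E^\pi_M\Big[\sum_{t=h}^Hc_t\,\Big|\,s_h=s,a_h=a\Big]\in[0,1]^m,
\qquad V^\pi_M=Q^\pi_{M,1}(s_1,\pi).
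\]
We omit $M$ when it is clear, and write $Q^\pi_{h,j}$ for the $j$th coordinate. The occupancy measures are $\mu^\pi_{M,h}(s)=\Pr^\pi_M(s_h=s)$ and $\mu^\pi_{M,h}(s,a)=\mu^\pi_{M,h}(s)\pi_h(a|s)$.

\paragraph{Structural assumptions.}
The learner knows a class $\cF\subseteq[0,1]^{\cS\times\cA}$ and an integer $d\ge1$ such that, for every $\alpha\in(0,1]$, $\cF$ has a sup-norm $\alpha$-net of size at most $(3/\alpha)^d$. A class that is $L$-Lipschitz in $p$ parameters from a unit ball satisfies this with $d=O(p\log(2+L))$. The learner also knows a number $C\geq 1$.

\begin{assumption}[Realizability]\label{ass:real}
$Q^\pi_{h,j}\in\cF$ for every policy $\pi$, $h\in[H]$ and $j\in[m]$.
\end{assumption}

\begin{assumption}[Coverability]\label{ass:cov}
$\sum_s\max_\pi\mu^\pi_h(s)\le C$ for every $h\in[H]$.
\end{assumption}

For the smallest such $C$, the product $AC$ is the coverability coefficient of \citet{xie2023role}, taken over all policies. Let $\fM$ be the set of models satisfying both assumptions, and let $M^\star\in\fM$ be the unknown true model.

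\paragraph{Problem setup.}
Episode $k\in[K]$ proceeds as follows.
\begin{enumerate}
\item Knowing the past, the adversary chooses a hidden $\theta_k\in\R^m$ with $\|\theta_k\|_1\le1$.
\item The learner executes a policy $\pi^k$ in $M^\star$ and observes the states, actions and cost vectors.
\item The learner suffers and observes the single number $L_k=\frac1H\sum_h\ip{\theta_k,c^k_h}$.
\end{enumerate}
\emph{Stochastic losses with bandit feedback} are the case $m=1$, $\theta_k\equiv1$, where $c_h$ is the observed loss, randomly rounded to $\{0,1\}$ if necessary. \emph{Adversarial losses with aggregate bandit feedback} are the case $c_h=\varphi_h(s_h,a_h)$ for known loss features $\varphi_h$. The dynamics need not be linear in $\varphi$. Signed features and step-dependent weights are handled by increasing $m$ by a factor of $2H$ and rescaling.

\paragraph{Learning objective.}
We wish to minimize
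\[
\Reg=\sum_{k=1}^K\ip{\theta_k,V^{\pi^k}_{M^\star}}-\min_\pi\sum_{k=1}^K\ip{\theta_k,V^\pi_{M^\star}}.
\]

\paragraph{Additional notation.}
Our learner replaces $L_k$ by a random sign with mean $L_k$. An \emph{observation} $o$ is a trajectory together with this sign. It takes finitely many values, and $\Pb^\pi_{M,\theta}$ denotes its law. For nonnegative vectors let $\Hel(a,b)=\sum_x(\sqrt{a_x}-\sqrt{b_x})^2$. The symbol $\lesssim$ hides universal constants. Given a confidence level $\delta\in(0,1)$, set
\[
D=mdH,\qquad \epsilon=1/K,\qquad \iota=\log(3DK/\delta).
\]

\section{Algorithm and Main Result}

Algorithm~\ref{alg:main} maintains a distribution over a finite set $\cZ$ of hypotheses. A hypothesis $z=(\pi^z,q^z,\phi^z)$ consists of a deterministic policy, critics $q^z_h:\cS\times\cA\to[0,1]^m$ (with $q^z_{H+1}=0$) and features $\phi^z_h:\cS\times\cA\to[-1,1]^D$. Section~\ref{sec:hyp} specifies $\cZ$ and defines what it means for $z$ to \emph{describe} a model. We write $\Pi=\{\pi^z:z\in\cZ\}$, and abbreviate $V^{\pi^z}$, $\E^{\pi^z}$ and $\Pb^{\pi^z}$ to $V^z$, $\E^z$ and $\Pb^z$.

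Each hypothesis runs ridge regression with its own features. For $h<H$, its set of targets $\cY^z_h$ consists of the functions
\[
s\mapsto\phi^z_{h+1,n}(s,\pi)
\quad\text{and}\quad
s\mapsto q^z_{h+1,j}(s,\pi)-q^z_{h+1,j}(s,\pi^z)
\qquad(\pi\in\Pi,\ n\in[D],\ j\in[m]).
\]
Writing $\phi_t=\phi^z_h(s^t_h,a^t_h)$, define
\[
\Lambda^z_{k,h}=\mathrm{Id}+\sum_{t<k}\phi_t\phi_t^\top,
\qquad
\widehat P^z_{k,h}y(s,a)=\phi^z_h(s,a)^\top(\Lambda^z_{k,h})^{-1}\sum_{t<k}\phi_t\,y(s^t_{h+1}).
\]
The confidence set $\fM_k(z)$ contains the models $M\in\fM$ that $z$ describes and that satisfy
\begin{equation}\label{eq:conf}
\big|(P_h-\widehat P^z_{k,h})y(s,a)\big|\le\beta\|\phi^z_h(s,a)\|_{(\Lambda^z_{k,h})^{-1}}+3D\epsilon
\qquad\text{for all }h<H,\ y\in\cY^z_h,\ s,\ a.
\end{equation}
A triple $(z,M,\theta)$ is \emph{admissible} in episode $k$ if $M\in\fM_k(z)$ and $\|\theta\|_1\le1$. Uncertainty is measured by
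\begin{gather*}
b^z_{k,h}(s,a)=\min\big\{1,\beta\|\phi^z_h(s,a)\|_{(\Lambda^z_{k,h})^{-1}}\big\},
\qquad b^z_k(o)=\frac1H\sum_{h=1}^Hb^z_{k,h}(s_h,a_h),\\
U_k(M,z')=\max_{z\in\cZ}\E^{z'}_M[b^z_k]\in[0,1].
\end{gather*}

Given the current distribution $p_k$, an \emph{update rule} $r$ assigns to each played hypothesis $z'$ and observation $o$ a distribution $r(\cdot|z',o)$ on $\cZ$ with $r(\cdot|z',o)\ge p_k/2$. The algorithm chooses the rule that minimizes the worst case of
\begin{equation}\label{eq:obj}
F_k(r;z,M,\theta)=\E_{z'\sim p_k}\bigg[\ip{\theta,V^{z'}_M-V^z_M}-\frac{U_k(M,z')^2}{\eta AC}
-\frac1\eta\,\E_{o\sim\Pb^{z'}_{M,\theta}}\bigg(1-\sqrt{\frac{p_k(z)}{r(z|z',o)}}\bigg)\bigg].
\end{equation}
Thus regret against $z$ must be paid for either by visiting uncertain state-action pairs or by increasing the weight of $z$. The function $F_k$ is convex and continuous on the compact convex set of update rules, so the minimum is attained.

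\begin{algorithm}[ht]
\caption{Optimized multiplicative updates over hypotheses}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{input:} $(\cF,d,C,K,\eta,\beta)$. Let $p_1$ be uniform on $\cZ$.
\FOR{$k=1,\ldots,K$}
\STATE Form $\fM_k(z)$ and $b^z_k$ for all $z\in\cZ$ from the first $k-1$ trajectories.
\STATE Let $r_k$ minimize $\sup F_k(r;z,M,\theta)$, the supremum being over admissible triples. If there are none, let $r_k\equiv p_k$.
\STATE Draw $z_k\sim p_k$, execute $\pi^k=\pi^{z_k}$, and form the observation $o_k$.
\STATE Set $p_{k+1}=r_k(\cdot\,|z_k,o_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:real} and~\ref{ass:cov} hold. Run Algorithm~\ref{alg:main} with $\eta=(H^5D^3ACK)^{-1/2}$ and $\beta=c_\beta\sqrt{D\iota}$, where $c_\beta$ is a sufficiently large universal constant. Against any adaptive adversary, with probability at least $1-\delta$,
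\[
\Reg\lesssim H^7(md)^{7/2}\sqrt{ACK}\;\log^2\frac{3mdHK}{\delta}.
\]
\end{theorem}

With full feedback the loss features need not be known, as we show in Appendix~\ref{app:full}.

\begin{corollary}\label{cor:full}
Suppose Assumption~\ref{ass:cov} holds. Let $\mathcal L$ be an unknown convex set of loss functions $\ell:[H]\times\cS\times\cA\to[0,1]$, such that the normalized action-values of every policy under every $\ell\in\mathcal L$ lie in $\cF$. Suppose an adaptive adversary chooses $\ell^k\in\mathcal L$ before episode $k$ and reveals it afterwards. Then there is an algorithm with regret $\widetilde O(H^{12}d^{17/2}\sqrt{ACK})$ with probability at least $1-\delta$.
\end{corollary}

\paragraph{Optimality.}
Take a deterministic $A$-ary tree with $C=A^{H-1}$ leaves. The only cost is at step $H$. It is Bernoulli with mean $1/2$, except at one leaf-action pair where the mean is smaller. Every $Q^\pi_h$ has the form $(\frac12-\alpha\mathbf 1_x)/H$ for a single pair $x$ and some $\alpha\in[0,\frac12]$. Our assumptions therefore hold with $m=1$ and $d,H=O(\log(AC))$. This is a bandit with $AC$ arms, so for $K\ge AC$ every algorithm has worst-case expected regret $\Omega(\sqrt{ACK}/H)$ \citep{auer2002nonstochastic}. Theorem~\ref{thm:main} matches this up to logarithmic factors.

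\subsection{The hypothesis class}\label{sec:hyp}

For $M\in\fM$ define the compact symmetric sets
\[
\cD^M_h=\{Q^\pi_{h,j}-Q^{\pi'}_{h,j}:\pi,\pi',j\},
\qquad
\cB^M_h=\{g\in K\cdot\conv\cD^M_h:\|g\|_\infty\le1\}\supseteq\cD^M_h.
\]

\begin{lemma}[Hidden linear structure]\label{lem:linear}
For every $M\in\fM$ and $h\in[H]$ the following hold.
\begin{enumerate}
\item[(i)] $\cD^M_h$ spans a space of dimension at most $D$. There are $\phi^M_h=(\phi^M_{h,n})_{n\in[D]}$ with $\phi^M_{h,n}\in\cB^M_h$, and a linear map $\alpha$ on this space, such that $g=\ip{\phi^M_h,\alpha(g)}$ and $\|\alpha(g)\|_\infty\le1$ for all $g\in\cB^M_h$.
\item[(ii)] If $h<H$, then for all $\pi,\pi',j$ and $g\in\cB^M_{h+1}$, both $P_h[g(\cdot,\pi)]$ and $P_h[Q^{\pi'}_{h+1,j}(\cdot,\pi)-Q^{\pi'}_{h+1,j}(\cdot,\pi')]$ belong to $\cB^M_h$.
\end{enumerate}
\end{lemma}

Fix such features for each model, and let $x^\pi_{M,h}=\E^\pi_M[\phi^M_h(s_h,a_h)]$. Fix also a default action $a_0$, and call $\cX^z_h=\{s:\pi^z_h(s)\ne a_0\}$ the \emph{active set} of $z$.

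\begin{definition}\label{def:describe}
A hypothesis $z$ \emph{describes} $M\in\fM$ if for all $h$:
\begin{enumerate}
\item[(a)] $\|q^z_h-Q^{\pi^z}_{M,h}\|_\infty\le\epsilon$;
\item[(b)] $\|\phi^z_h-\phi^M_h\|_\infty\le\epsilon$;
\item[(c)] if $h<H$, then $P_hy\in\cB^M_h$ for every $y:\cS\to[-1,1]$ that vanishes outside $\cX^z_{h+1}$.
\end{enumerate}
\end{definition}

Suppose $z$ describes $M$. For $s\in\cX^z_{h+1}$ let $\psi^M_h(s)=\alpha(P_h\mathbf 1_s)\in\R^D$. Applying (c) to the sign pattern of each coordinate of $\psi^M_h$, we obtain
\begin{equation}\label{eq:lowrank}
\mu^\pi_{M,h+1}(s)=\ip{x^\pi_{M,h},\psi^M_h(s)}\ \text{ for all }\pi\text{ and }s\in\cX^z_{h+1},
\qquad
\sum_{s\in\cX^z_{h+1}}\|\psi^M_h(s)\|_1\le D.
\end{equation}

\begin{lemma}\label{lem:class}
One can construct $\cZ$ without knowing $M^\star$ so that all maps $\phi^z_h$ lie in a set $\Phi$ and
\[
\log|\Pi|\lesssim D\iota,\qquad\log|\Phi|\lesssim D^2\iota,\qquad\log|\cZ|\lesssim HD^2\iota.
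\]
Moreover, there is a set $\cZ^\star\subseteq\cZ$ of at most $(3K)^m$ hypotheses, each describing $M^\star$, such that for all $\|\theta\|_1\le1$,
\[
\min_{z\in\cZ^\star}\ip{\theta,V^z_{M^\star}}\le\min_\pi\ip{\theta,V^\pi_{M^\star}}+7H\epsilon.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:deferred}.

\section{Proof of Main Theorem}

We assume $K\ge AC+D$, since otherwise the theorem follows from $\Reg\le2K$. Let $\E_k$ denote expectation given the past and $\theta_k$. The first two lemmas follow from standard regression and concentration arguments, and are proved in Appendix~\ref{app:deferred}.

\begin{lemma}[The good event]\label{lem:good}
With probability at least $1-\delta$, all of the following hold:
\begin{align}
&M^\star\in\fM_k(z)\quad\text{for all }k\text{ and }z\in\cZ^\star,\tag{$\cE^{\rm conf}$}\label{ev:conf}\\
&\textstyle\sum_k\E_{z'\sim p_k}U_k(M^\star,z')^2\lesssim ACD^2\iota^2,\tag{$\cE^{\rm unc}$}\label{ev:unc}\\
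&\textstyle\sum_k\E_k\big[1-\sqrt{p_k(z)/p_{k+1}(z)}\big]\lesssim HD^2\iota\quad\text{for all }z\in\cZ,\tag{$\cE^{\rm pot}$}\label{ev:pot}\\
&\textstyle\sum_k\ip{\theta_k,V^{z_k}_{M^\star}-\E_{z'\sim p_k}V^{z'}_{M^\star}}\lesssim\sqrt{K\iota}.\tag{$\cE^{\rm dev}$}\label{ev:dev}
\end{align}
\end{lemma}

When $\fM_k(z)$ is nonempty, define the width of its predictions for $\pi^{z'}$ by
\[
\wid_k(z,z')=\sup_{M,M'\in\fM_k(z)}\max\Big\{\|V^{z'}_M-V^{z'}_{M'}\|_\infty,\ \max_h\|x^{\pi^{z'}}_{M,h}-x^{\pi^{z'}}_{M',h}\|_\infty\Big\}\le2.
\]

\begin{lemma}\label{lem:width}
For every $M\in\fM_k(z)$ and $z'\in\cZ$, we have $\wid_k(z,z')\le8HD\,\E^{z'}_M[b^z_k]+48HD^2\epsilon$.
\end{lemma}

We also need a robust form of the trace inequality. For a distribution $\rho$, a set $J$ and a matrix $B$ indexed by $J\times J$, write $\|B\|_J^2=\sum_{z',z\in J}\rho(z')\rho(z)B(z',z)^2$.

\begin{lemma}\label{lem:trace}
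Suppose $\widehat B$ has rank at most $n$, where $n\ge1$, and $|B(z',z)-\widehat B(z',z)|\le t(z')$ for all $z',z\in J$. Then
\[
\Big|\sum_{z\in J}\rho(z)B(z,z)\Big|\le\sqrt n\,\|B\|_J+2\sqrt n\,\Big(\rho(J)\sum_{z\in J}\rho(z)t(z)^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The matrix $\sqrt{\rho(z')\rho(z)}\,\widehat B(z',z)$ has rank at most $n$, so its trace is at most $\sqrt n\|\widehat B\|_J$ in absolute value. Both $\|B-\widehat B\|_J$ and $\sum_{z\in J}\rho(z)t(z)$ are at most $(\rho(J)\sum_{z\in J}\rho(z)t(z)^2)^{1/2}$.
\end{proof}

We now turn to the central step. Fix an episode $k$ and drop it from the notation. Let $\nu$ be a finitely supported distribution on admissible triples $(z,M,\theta)$, and let $\rho$ be the law of $z$. For $i$ in the support of $\rho$, let $\E_{\nu|i}$ denote expectation given $z=i$, and define
\begin{gather*}
\Pb^{z'}_i=\E_{\nu|i}\Pb^{z'}_{M,\theta},\qquad
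\overline\Pb^{z'}=\E_\nu\Pb^{z'}_{M,\theta},\qquad
I(i,z')=\Hel(\Pb^{z'}_i,\overline\Pb^{z'}),\\
I=\E_{i,z'\sim\rho}I(i,z'),\qquad
\overline U=\big(\E_{z'\sim\rho}\E_\nu U(M,z')^2\big)^{1/2}.
\end{gather*}
Here $z'$ is drawn independently of everything else.

\begin{lemma}[Regret is bounded by information]\label{lem:decouple}
There is a $\Gamma\geq 1$, independent of $k$ and $\nu$, such that $\Gamma\lesssim\iota H^3D^{5/2}$ and
\[
\E_{z'\sim\rho}\E_\nu\ip{\theta,V^{z'}_M-V^z_M}\le\Gamma\big(\sqrt{ACI}+\overline U+(AC+D)\epsilon\big).
\]
\end{lemma}

\begin{proof}
All hypotheses below range over the support of $\rho$. Let $\bar\theta_i=\E_{\nu|i}\theta$, $\overline V^{z'}=\E_\nu V^{z'}_M$ and $\bar\ell(z')=\E_\nu\ip{\theta,V^{z'}_M}$. By Definition~\ref{def:describe}(a), the left-hand side is at most
\[
\underbrace{\E_{z\sim\rho}\big[\bar\ell(z)-\ip{\bar\theta_z,\overline V^z}\big]}_{\text{Loss}}
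+\underbrace{\E_{z\sim\rho}\ip{\bar\theta_z,\overline V^z-q^z_1(s_1,\pi^z)}}_{\text{Residual}}+\,\epsilon.
\]

\paragraph{Loss term.}
The matrix $N(z',i)=\bar\ell(z')-\ip{\bar\theta_i,\overline V^{z'}}$ has rank at most $m+1$. Its $(z',i)$ entry is the mean under $\overline\Pb^{z'}$ of the observed sign minus $\frac1H\sum_h\ip{\bar\theta_i,c_h}$, a variable in $[-2,2]$. Under $\Pb^{z'}_i$ the same variable has mean $\E_{\nu|i}\ip{\theta,V^{z'}_M-\E_{\nu|i}V^{z'}_M}$, whose absolute value is at most $\wid(i,z')$. By Lemma~\ref{lem:hel}(ii),
\[
|N(z',i)|\le\wid(i,z')+4\sqrt{I(i,z')}.
\]
Lemma~\ref{lem:trace} with $t=0$, Lemma~\ref{lem:width} and Jensen's inequality give
\begin{equation}\label{eq:loss}
\text{Loss}\le\sqrt{m+1}\,\big(8HD\overline U+48HD^2\epsilon+4\sqrt I\big).
\end{equation}

\paragraph{Residual term: splitting by windows.}
Define the temporal-difference errors
\[
\Delta_{z,h}=\tfrac12\ip{\bar\theta_z,\ c_h/H+q^z_{h+1}(s_{h+1},\pi^z)-q^z_h(s_h,a_h)}\in[-1,1].
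\]
They telescope along a trajectory of $\pi^z$. Hence $\text{Residual}=2\sum_hT_h$, where $T_h=\E_{z\sim\rho}\E_{o\sim\overline\Pb^z}\Delta_{z,h}$. Let $E_{M,z}(s,a)\in[-1,1]$ be the mean of $\Delta_{z,h}$ in $M$ given $(s_h,a_h)=(s,a)$. If $z$ describes $M$, the Bellman equation gives $|E_{M,z}|\le\epsilon$ everywhere.

Fix $h$. The \emph{window} of a trajectory is $w=(l,s_l,a_l,\ldots,s_h,a_h)$, where $l$ is the last step up to $h$ with $a_l\ne a_0$, or $l=1$ if there is no such step. For a possible window $w$, let $G(w)$ be the set of hypotheses $z$ with $\pi^z_t(s_t)=a_t$ for $l\le t\le h$, and let $P_M(w)=\prod_{t=l}^{h-1}P_t(s_{t+1}|s_t,a_t)$. In model $M$, the policy $\pi^{z'}$ produces $w$ with probability $\mu^{\pi^{z'}}_{M,l}(s_l)P_M(w)$ if $z'\in G(w)$, and with probability zero otherwise. Define
\[
u(w)=\E_\nu\big[\max_\pi\mu^\pi_{M,l}(s_l)P_M(w)\big].
\]
Only the first action of a window is free, so Assumption~\ref{ass:cov} gives $\sum_wu(w)\le HAC$.

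Let $\lambda_i(z',\xi)$ and $\bar\lambda(z',\xi)$ be the probabilities, under $\Pb^{z'}_i$ and $\overline\Pb^{z'}$, that the window is $w$ and $(c_h,s_{h+1})=\xi$. Put
\[
e_w(i,z')=\Hel\big(\lambda_i(z',\cdot),\bar\lambda(z',\cdot)\big),\qquad \bar e_w=\E_{i,z'\sim\rho}e_w(i,z').
\]
By data processing, $\sum_w\bar e_w\le I$. For $z',z\in G(w)$ define
\[
B_w(z',z)=\sum_\xi\bar\lambda(z',\xi)\Delta_{z,h},\qquad B_{w,i}(z',z)=\sum_\xi\lambda_i(z',\xi)\Delta_{z,h}.
\]
Then $T_h=\sum_w\sum_{z\in G(w)}\rho(z)B_w(z,z)$. We fix $w$ and suppress it until the last step.

\paragraph{Residual term: the matrix is small.}
Note that $\sum_\xi\bar\lambda(z',\xi)\le u$. By Lemma~\ref{lem:hel},
\begin{equation}\label{eq:cases}
\begin{aligned}
e(i,z')\le u&\ \Longrightarrow\ |B(z',z)-B_i(z',z)|\le3\sqrt{u\,e(i,z')}\ \text{ and }\ \textstyle\sum_\xi\lambda_i(z',\xi)\le4u,\\
e(i,z')>u&\ \Longrightarrow\ |B(z',z)|\le u\le\sqrt{u\,e(i,z')}.
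\end{aligned}
\end{equation}
Take $i=z$. Given $z$, every model in the support of $\nu$ is described by $z$, so $|B_z(z',z)|\le\epsilon\sum_\xi\lambda_z(z',\xi)$. In both cases $|B(z',z)|\le3\sqrt{u\,e(z,z')}+4\epsilon u$, and therefore
\begin{equation}\label{eq:small}
\|B\|_G\le3\sqrt{u\bar e}+4\epsilon u.
\end{equation}

\paragraph{Residual term: each $i\in G$ is a witness of low rank.}
Suppose $l\ge2$ and $i\in G$. Then $\pi^i_l(s_l)=a_l\ne a_0$, so $s_l\in\cX^i_l$. By \eqref{eq:lowrank},
\[
B_i(z',z)=\E_{\nu|i}\Big[\ip{x^{\pi^{z'}}_{M,l-1},\psi^M_{l-1}(s_l)}\,P_M(w)\,E_{M,z}(s_h,a_h)\Big].
\]
Replace $x^{\pi^{z'}}_{M,l-1}$ by its mean under $\E_{\nu|i}$. This yields a matrix of rank at most $D$, and changes each entry of row $z'$ by at most $\sigma_i\wid(i,z')$, where
\[
\sigma_i=\sigma_i(w)=\E_{\nu|i}\big[\|\psi^M_{l-1}(s_l)\|_1P_M(w)\big].
\]
If $l=1$, all rows of $B_i$ are equal, so we keep $B_i$ and set $\sigma_i=0$. In either case, now set to zero the rows with $e(i,z')>u$. By \eqref{eq:cases}, we obtain a matrix $\widehat B_i$ of rank at most $D$ with
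\begin{equation}\label{eq:approx}
|B(z',z)-\widehat B_i(z',z)|\le3\sqrt{u\,e(i,z')}+\sigma_i\wid(i,z')\qquad(z',z\in G).
\end{equation}

We record two bounds on the last term. First, among windows with $i\in G(w)$, the pair $(l,s_l)$ determines all the actions. Hence \eqref{eq:lowrank} gives
\begin{equation}\label{eq:sigma}
\sum_{w:\,i\in G(w)}\sigma_i(w)\le HD\qquad\text{for every }i.
\end{equation}
Second, average Lemma~\ref{lem:width} over $M$ given $i$. By Lemma~\ref{lem:hel}(i), the mean of $b^i$ under $\Pb^{z'}_i$ is at most $2I(i,z')$ plus twice its mean under $\overline\Pb^{z'}$. The latter mean is at most $\E_\nu U(M,z')$, whatever $i$ is. Let
\[
\gamma=\max\{\epsilon,\sqrt{I/(AC)}\}\le1.
\]
Then for any set $\mathcal W$ of hypotheses with $\rho(\mathcal W)\ge\gamma$,
\begin{equation}\label{eq:W}
\E_{i\sim\rho(\cdot|\mathcal W)}\wid(i,z')\le W(z'):=16HD\Big(\E_\nu U(M,z')+\frac{\E_{i\sim\rho}I(i,z')}{\gamma}\Big)+48HD^2\epsilon.
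\end{equation}

\paragraph{Residual term: choosing the witnesses.}
To use \eqref{eq:sigma}, we serve row $z$ only by witnesses with $\sigma_i\le\sigma_z$. Let $\omega(z)=\rho(\{i\in G:\sigma_i\le\sigma_z\})$ and $R=\lceil\log_2(4K)\rceil$. Partition $G$ into
\[
G_0=\{z:\omega(z)\le\gamma\},\qquad G_v=\{z:2^{v-1}\gamma<\omega(z)\le2^v\gamma\}\quad(v\in[R]).
\]
Considering an element of $G_v$ with the largest $\sigma_z$ shows that $\rho(G_v)\le2^v\gamma$ for all $v\geq 0$. In particular, $G_0$ contributes at most $\gamma u$ to the weighted trace. For a nonempty $G_v$ with $v\ge1$, let $\mathcal W_v=\{i\in G:\sigma_i\le\min_{z\in G_v}\sigma_z\}$. Then
\[
\rho(\mathcal W_v)>2^{v-1}\gamma\ge\max\{\gamma,\rho(G_v)/2\}.
\]

Fix $i\in\mathcal W_v$. Split $G_v$ into at most $R$ classes, on each of which $\wid(i,\cdot)+\gamma$ varies by a factor of at most two. On such a class $J$,
\[
\Big(\rho(J)\sum_{z\in J}\rho(z)\sigma_i^2\wid(i,z)^2\Big)^{1/2}\le2\sum_{z\in J}\rho(z)\sigma_z\big(\wid(i,z)+\gamma\big).
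\]
Apply Lemma~\ref{lem:trace} with \eqref{eq:approx} to each class, and sum using Cauchy--Schwarz:
\begin{align*}
\Big|\sum_{z\in G_v}\rho(z)B(z,z)\Big|
&\le\sqrt{DR}\,\|B\|_{G_v}+6\Big(Du\,\rho(G_v)\sum_{z\in G_v}\rho(z)e(i,z)\Big)^{1/2}\\
&\quad+4\sqrt D\sum_{z\in G_v}\rho(z)\sigma_z\big(\wid(i,z)+\gamma\big).
\end{align*}
Average this over $i\sim\rho(\cdot|\mathcal W_v)$. Since $\rho(G_v)\le2\rho(\mathcal W_v)$, Jensen's inequality bounds the middle term by $6(2Du\sum_{z\in G_v}\rho(z)\E_{i\sim\rho}e(i,z))^{1/2}$. The last term is bounded through \eqref{eq:W}. Summing over $v$ with Cauchy--Schwarz and using \eqref{eq:small}, we get
\[
\Big|\sum_{z\in G}\rho(z)B(z,z)\Big|\le(\gamma+4R\sqrt D\epsilon)u+12R\sqrt{Du\bar e}+4\sqrt D\sum_{z\in G}\rho(z)\sigma_z\big(W(z)+\gamma\big).
\]

\paragraph{Concluding the proof.}
The function $W$ does not depend on the window. Sum over $w$, using $\sum_wu(w)\le HAC$, $\sum_w\bar e_w\le I$ and \eqref{eq:sigma}:
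\[
|T_h|\lesssim(\gamma+R\sqrt D\epsilon)HAC+R\sqrt{DHACI}+HD^{3/2}\Big(HD\big(\overline U+I/\gamma\big)+HD^2\epsilon+\gamma\Big).
\]
By the choice of $\gamma$, we have $I/\gamma\le\sqrt{ACI}$ and $\gamma AC\le\sqrt{ACI}+AC\epsilon$. Hence
\[
|T_h|\lesssim\iota H^2D^{5/2}\big(\sqrt{ACI}+\overline U+(AC+D)\epsilon\big).
\]
Summing over $h$ and adding \eqref{eq:loss} proves the lemma.
\end{proof}

\begin{lemma}[Value of the update]\label{lem:value}
In every episode, every admissible triple satisfies
\[
F_k(r_k;z,M,\theta)\le80\eta\Gamma^2AC+\Gamma(AC+D)\epsilon.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:minimax}, it suffices to find for each finitely supported $\nu$ a rule $r$ for which $\E_\nu F_k$ obeys the bound. Write $p=p_k$, which has full support. Let $\rho(z|z',o)=\rho(z)\Pb^{z'}_z(o)/\overline\Pb^{z'}(o)$ be the posterior, defined arbitrarily when the denominator vanishes. Choose $r=\frac12(p+\rho(\cdot|z',o))$. For $t\ge0$,
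\[
t^2\sqrt{\frac2{1+t^2}}\le\frac{2t^2}{1+t}=1+\frac34(t^2-1)-\frac{(3t+1)(t-1)^2}{4(1+t)}\le1+\frac34(t^2-1)-\frac{(t-1)^2}4.
\]
Take $t^2=\rho(z|z',o)/p(z)$ and average over $z\sim p$. The posterior mean of $1-\sqrt{p(z)/r(z|z',o)}$ is then at least $\frac14\Hel(\rho(\cdot|z',o),p)$. It follows that
\[
\E_\nu F_k\le\E_{z'\sim p}\E_\nu\ip{\theta,V^{z'}_M-V^z_M}-\frac{U_p^2}{\eta AC}-\frac{I_p}{4\eta},
\]
where $U_p^2=\E_{z'\sim p}\E_\nu U(M,z')^2$ and
\[
I_p=\E_{z'\sim p}\sum_{z,o}\Big(\sqrt{\rho(z)\Pb^{z'}_z(o)}-\sqrt{p(z)\overline\Pb^{z'}(o)}\Big)^2.
\]
Data processing gives $\Hel(\rho,p)\le I_p$. The triangle inequality then gives $\E_{z'\sim p}\E_{i\sim\rho}I(i,z')\le4I_p$. Now change the law of $z'$ from $p$ to $\rho$. Since $I(i,z')\le2$ and $U\le1$, Lemma~\ref{lem:hel} shows that $I\le12I_p$, that $\overline U^2\le2U_p^2+2I_p$, and that the regret term changes by at most $2\sqrt{I_p}$. By Lemma~\ref{lem:decouple},
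\[
\E_\nu F_k\le8\Gamma\big(\sqrt{ACI_p}+U_p\big)-\frac{I_p}{4\eta}-\frac{U_p^2}{\eta AC}+\Gamma(AC+D)\epsilon.
\]
Maximizing over $I_p$ and $U_p$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the good event. Apply Lemma~\ref{lem:class} to $\theta=\frac1K\sum_k\theta_k$ to obtain $z\in\cZ^\star$ whose total loss is within $7H$ of the best policy. By \eqref{ev:conf}, the triple $(z,M^\star,\theta_k)$ is admissible in every episode. Sum Lemma~\ref{lem:value} over $k$ and expand \eqref{eq:obj}. With \eqref{ev:unc}, \eqref{ev:pot} and \eqref{ev:dev}, this gives
\[
\Reg\lesssim\eta\Gamma^2ACK+\frac{HD^2\iota^2}{\eta}+\Gamma(AC+D)+\sqrt{K\iota}+H.
\]
Since $K\ge AC+D$, we have $AC+D\le\sqrt{2DACK}$. With our choice of $\eta$, every term is $O(\iota^2H^{7/2}D^{7/2}\sqrt{ACK})$. Substituting $D=mdH$ gives the theorem.
\end{proof}

\appendix

\section{Deferred Proofs}\label{app:deferred}

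\subsection{Proof of Lemma~\ref{lem:linear}}

Fix $h$ and $j$, and let $\pi^0$ be the uniform policy. For $l>h$, let $\cS_l$ be the set of states $s$ at which $Q^\pi_{l,j}(s,\cdot)$ is nonconstant for some $\pi$. Define
\[
\mathcal T_ly(s,a)=\E^{\pi^0}[y(s_l)\mid s_h=s,a_h=a],
\qquad
\mathcal V_l=\{\mathcal T_ly:y\text{ vanishes outside }\cS_l\}.
\]
The performance difference identity gives
\[
Q^\pi_{h,j}-Q^{\pi^0}_{h,j}=\sum_{l>h}\mathcal T_l\big[Q^\pi_{l,j}(\cdot,\pi)-Q^\pi_{l,j}(\cdot,\pi^0)\big]\in\sum_{l>h}\mathcal V_l.
\]
For the dimension bound it therefore suffices to prove $\dim\mathcal V_l\le d$.

For $s\in\cS_l$, the quantity $\sum_{a,a'}(Q^\pi_{l,j}(s,a)-Q^\pi_{l,j}(s,a'))^2$ is a nonzero polynomial on the affine hull of the set of policies. A finite product of nonzero polynomials is nonzero, and the set of policies has nonempty relative interior. So there is a single policy $\bar\pi$ for which $Q^{\bar\pi}_{l,j}(s,\cdot)$ is nonconstant at every $s\in\cS_l$.

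Consider the policies $\pi$ that follow $\pi^0$ before step $l$, are arbitrary at step $l$, and follow $\bar\pi$ afterwards. For these, $Q^\pi_{h,j}$ is a fixed function plus $\mathcal T_l[Q^{\bar\pi}_{l,j}(\cdot,\pi)-Q^{\bar\pi}_{l,j}(\cdot,\pi^0)]$. As $\pi_l$ varies, the bracket ranges over a neighborhood of zero in $\R^{\cS_l}$. By Assumption~\ref{ass:real}, $\cF$ contains a translate of a sup-norm ball of $\mathcal V_l$ of some radius $r_0>0$. A volume comparison gives $(r_0/2\alpha)^{\dim\mathcal V_l}\le(3/\alpha)^d$ for all $\alpha\in(0,1]$. Letting $\alpha\to0$ shows $\dim\mathcal V_l\le d$. The rest of (i) is Lemma~\ref{lem:spanner} applied to $\cB^M_h$.

For (ii), note that $Q^{\pi'}_{h,j}-Q^{\pi''}_{h,j}=P_h[Q^{\pi'}_{h+1,j}(\cdot,\pi')-Q^{\pi''}_{h+1,j}(\cdot,\pi'')]$ for any two policies. Also, changing a policy at step $h+1$ does not change its $Q_{h+1}$. Setting both rules at step $h+1$ to $\pi_{h+1}$ shows that $g\mapsto P_h[g(\cdot,\pi)]$ maps $\cD^M_{h+1}$ into $\cD^M_h$. This map is linear and does not increase the sup norm, so it maps $\cB^M_{h+1}$ into $\cB^M_h$. For the second claim, compare $\pi'$ with the policy obtained from it by playing $\pi_{h+1}$ at step $h+1$. \qed

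\subsection{Proof of Lemma~\ref{lem:class}}

\paragraph{Construction.}
Let $\widetilde\cF\subseteq[0,1]^{\cS\times\cA}$ be an $\epsilon$-net of $\cF$ of size at most $(3K)^d$. Let $\Theta$ be a subset of the unit $\ell_1$ ball of $\R^m$ that is an $\epsilon$-net of it in $\ell_1$, of size at most $(3K)^m$. For $\theta\in\Theta$ and $f_1,\ldots,f_H\in\widetilde\cF^m$, define a policy as follows. At $(h,s)$ it plays the first minimizer of $\ip{\theta,f_h(s,\cdot)}$ if
\[
\ip{\theta,f_h(s,a_0)}-\min_a\ip{\theta,f_h(s,a)}>3\epsilon,
\]
and it plays $a_0$ otherwise. Let $\Pi$ be the set of these policies. Then $\log|\Pi|\le2D\log(3K)$.

For $M\in\fM$, apply Lemma~\ref{lem:spanner} to $\cD^M_h$. Each $\phi^M_{h,n}$ equals $K\sum_{n'\le D}\alpha_{nn'}(f_{n'}-f'_{n'})$, with $|\alpha_{nn'}|\le1$ and with $2D$ functions $f_{n'},f'_{n'}\in\cF$ that do not depend on $n$. Round these functions and the $D^2$ coefficients to nets at scale $\epsilon^2/(3D)$, and clip the result to $[-1,1]$. This changes $\phi^M_h$ by at most $\epsilon$. Let $\Phi$ be the set of all maps built in this way from the nets, so that $\log|\Phi|\le(2Dd+D^2)\log(9DK^2)$. Finally, set $\cZ=\Pi\times\widetilde\cF^{mH}\times\Phi^H$.

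\paragraph{The set $\cZ^\star$.}
Work in $M^\star$ and fix $\theta\in\Theta$. Let $\pi^\theta$ be optimal at all states and steps for the scalar cost $\ip{\theta,c}$, and let $Q^\theta_h=\ip{\theta,Q^{\pi^\theta}_h}$. Choose $f_h$ within $\epsilon$ of $Q^{\pi^\theta}_h$, and let $\pi^z\in\Pi$ be the resulting policy. Choose $q^z$ and $\phi^z$ to satisfy (a) and (b) of Definition~\ref{def:describe}. Let $\cZ^\star$ contain this one hypothesis for each $\theta\in\Theta$.

By construction, $Q^\theta_h(s,\pi^z)\le\min_aQ^\theta_h(s,a)+5\epsilon$ everywhere, so $\pi^z$ is $5H\epsilon$-optimal for $\theta$. It is therefore $(5H+2)\epsilon$-optimal for every vector within $\ell_1$ distance $\epsilon$ of $\theta$.

It remains to check (c). For $s\in\cX^z_{h+1}$, we have $\mathrm{gap}(s):=Q^\theta_{h+1}(s,a_0)-Q^\theta_{h+1}(s,\pi^z)>\epsilon$. Let $y$ be as in (c), with positive and negative parts $y^\pm$. At step $h+1$, let $\pi^\pm$ play $\pi^z_{h+1}(s)$ with probability $\epsilon y^\pm(s)/\mathrm{gap}(s)$ if $s\in\cX^z_{h+1}$, and play $a_0$ otherwise. Afterwards let both policies follow $\pi^\theta$. Then
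\[
\ip{\theta,Q^{\pi^-}_h-Q^{\pi^+}_h}=\epsilon P_hy.
\]
The left-hand side lies in $\conv\cD^{M^\star}_h$, because $\|\theta\|_1\le1$ and $\cD^{M^\star}_h$ is symmetric. Since $\|P_hy\|_\infty\le1$, we conclude that $P_hy\in\cB^{M^\star}_h$. \qed

\subsection{Proof of Lemma~\ref{lem:width}}

Let $M,M'\in\fM_k(z)$ have kernels $P,P'$, and put $\pi=\pi^{z'}$. Targets take values in $[-1,1]$, so \eqref{eq:conf} gives $|(P_h-P'_h)y|\le2b^z_{k,h}+6D\epsilon$ for $y\in\cY^z_h$. Call a function \emph{simple} if it is within $3D\epsilon$ in sup norm of a combination of at most $D+1$ elements of $\cY^z_h$ with coefficients in $[-1,1]$. Every simple $y$ satisfies
\begin{equation}\label{eq:simple}
|(P_h-P'_h)y|\le4D\,b^z_{k,h}+18D^2\epsilon.
\end{equation}

\paragraph{Features.}
Fix $l$ and $n$. For $h\le l$ let $g_h(s,a)=\E^\pi_{M'}[\phi^{M'}_{l,n}(s_l,a_l)\mid s_h=s,a_h=a]$. By Lemma~\ref{lem:linear}(ii), $g_h\in\cB^{M'}_h$. By Lemma~\ref{lem:linear}(i) and Definition~\ref{def:describe}(b), $g_{h+1}(\cdot,\pi)$ is simple. Telescoping gives
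\[
\E^\pi_M[g_l(s_l,a_l)]-g_1(s_1,\pi)=\sum_{h<l}\E^\pi_M\big[(P_h-P'_h)[g_{h+1}(\cdot,\pi)](s_h,a_h)\big].
\]
Since $\|\phi^M_l-\phi^{M'}_l\|_\infty\le2\epsilon$, the left-hand side is within $2\epsilon$ of the $n$th coordinate of $x^\pi_{M,l}-x^\pi_{M',l}$.

\paragraph{Values.}
Fix a cost coordinate and suppress it. Define
\[
\mathrm{adv}^M_h(s)=Q^{\pi^z}_{M,h}(s,\pi)-Q^{\pi^z}_{M,h}(s,\pi^z),
\qquad
g_h=Q^\pi_{M',h}-Q^{\pi^z}_{M',h}\in\cB^{M'}_h.
\]
Let $y_h=g_h(\cdot,\pi)+\mathrm{adv}^{M'}_h$ and $y_{H+1}=0$. Then $g_h=P'_hy_{h+1}$ and $y_1(s_1)=V^\pi_{M'}-V^z_{M'}$, and $y_{h+1}$ is simple for $h<H$. Telescoping gives
\[
\sum_h\E^\pi_M[\mathrm{adv}^{M'}_h(s_h)]-y_1(s_1)=\sum_{h<H}\E^\pi_M\big[(P_h-P'_h)y_{h+1}(s_h,a_h)\big].
\]
By the performance difference identity, $\sum_h\E^\pi_M[\mathrm{adv}^M_h(s_h)]=V^\pi_M-V^z_M$. Definition~\ref{def:describe}(a) gives $|\mathrm{adv}^M_h-\mathrm{adv}^{M'}_h|\le4\epsilon$ and $|V^z_M-V^z_{M'}|\le2\epsilon$. So the left-hand side is within $6H\epsilon$ of $V^\pi_M-V^\pi_{M'}$.

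By \eqref{eq:simple}, in both cases the predictions of $M$ and $M'$ differ by at most $4HD\,\E^\pi_M[b^z_k]+24HD^2\epsilon$. The triangle inequality through $M$ bounds the width by twice this. \qed

\subsection{Proof of Lemma~\ref{lem:good}}

We use five concentration statements, each with failure probability $\delta/5$.

\paragraph{The event \eqref{ev:conf}.}
Fix $z\in\cZ^\star$, $h<H$ and $y\in\cY^z_h$. By Lemma~\ref{lem:linear} and Definition~\ref{def:describe}, the true kernel satisfies $P_hy=\ip{\phi^z_h,\alpha}+\mathrm{err}$ for some $\|\alpha\|_\infty\le1$, with $\|\mathrm{err}\|_\infty\le(D+2)\epsilon\le3D\epsilon$. Let $\zeta_t=y(s^t_{h+1})-P_hy(s^t_h,a^t_h)$, which is conditionally $1$-sub-Gaussian, and let $\Lambda=\Lambda^z_{k,h}$. Then
\[
(\widehat P^z_{k,h}-P_h)y=(\phi^z_h)^\top\Lambda^{-1}\Big(\sum_{t<k}\phi_t\zeta_t+\sum_{t<k}\phi_t\,\mathrm{err}(s^t_h,a^t_h)-\alpha\Big)-\mathrm{err}.
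\]
We bound the three vectors in the $\Lambda^{-1}$ norm. The third is at most $\sqrt D$. The second is at most $3D\epsilon\sqrt K\le3\sqrt D$, because $K\ge D$. For the first, we have $\det\Lambda\le(1+K)^D$, and the number of triples $(z,h,y)$ is at most $(3K)^m\cdot2HD|\Pi|$. Lemma~\ref{lem:selfnorm} and a union bound show that it is $O(\sqrt{D\iota})$ for all triples and all $k$. This proves \eqref{eq:conf} when $c_\beta$ is large enough.

\paragraph{The event \eqref{ev:unc}.}
Each $(b^z_{k,h})^2$ belongs to the class
\[
\big\{\min\{1,\phi^\top X\phi\}:\phi\in\Phi,\ 0\preceq X\preceq\beta^2\,\mathrm{Id}\big\},
\]
which has a sup-norm $\epsilon$-net of log-size $O(D^2\iota)$. Write $\mu_t$ for the state-action occupancy of $\pi^t$ in $M^\star$ at step $h$, and $n_k=\sum_{t<k}\mu_t$. Apply Lemma~\ref{lem:mult} to every element of the net and every $h$. For all $z,k,h$ we obtain
\begin{equation}\label{eq:insample}
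\sum_xn_k(x)b^z_{k,h}(x)^2\le2\sum_{t<k}b^z_{k,h}(s^t_h,a^t_h)^2+O(D^2\iota)\le2\beta^2D+O(D^2\iota)\lesssim D^2\iota.
\end{equation}

We now use the potential argument of \citet{xie2023role}. Fix $h$ and let $\mu_{\max}(x)=\max_\pi\mu^\pi_h(x)$, so that $\sum_x\mu_{\max}(x)\le AC$. Ignore pairs with $\mu_{\max}(x)=0$, and let $\mathcal N_k=\{x:n_k(x)<\mu_{\max}(x)\}$. By Cauchy--Schwarz and \eqref{eq:insample},
\[
\max_z\Big(\sum_x\mu_k(x)b^z_{k,h}(x)\Big)^2\lesssim\mu_k(\mathcal N_k)+D^2\iota\sum_{x\notin\mathcal N_k}\frac{\mu_k(x)^2}{n_k(x)}.
\]
Each $x$ contributes at most $2\mu_{\max}(x)$ to $\sum_k\mu_k(\mathcal N_k)$. For $x\notin\mathcal N_k$ we have $\mu_k(x)\le n_k(x)$, and hence
\[
\frac{\mu_k(x)^2}{n_k(x)}\le2\mu_{\max}(x)\log\frac{n_{k+1}(x)}{n_k(x)}.
\]
These terms sum over $k$ to at most $2\mu_{\max}(x)\log K$. Averaging over $h$ with Jensen's inequality gives $\sum_kU_k(M^\star,z_k)^2\lesssim ACD^2\iota^2$. One more application of Lemma~\ref{lem:mult} replaces $z_k$ by the expectation over $p_k$.

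\paragraph{The events \eqref{ev:pot} and \eqref{ev:dev}.}
Fix $z$ and let $Y_k=\sqrt{p_k(z)/p_{k+1}(z)}$. The product $\prod_kY_k/\E_kY_k$ is nonnegative with mean one. By Markov's inequality and a union bound, for all $z$,
\[
\sum_k(1-\E_kY_k)\le-\sum_k\log\E_kY_k\le-\sum_k\log Y_k+\log\frac{5|\cZ|}\delta\le\frac12\log|\cZ|+\log\frac{5|\cZ|}\delta.
\]
This gives \eqref{ev:pot}. The event \eqref{ev:dev} follows from the Azuma--Hoeffding inequality. \qed

\section{Proof of Corollary~\ref{cor:full}}\label{app:full}

For a fixed policy, the map from a loss function to its action-values is linear, and it is injective by the Bellman equation. It sends $\mathcal L$ to a convex subset of $\cF^H$. The volume comparison used for Lemma~\ref{lem:linear} shows that this set has affine dimension at most $dH$. So $\mathcal L$ spans a space of dimension $n\le dH+1$.

The learner keeps a list $\varphi^1,\ldots,\varphi^m$ of past losses, initially empty. It runs Algorithm~\ref{alg:main} with cost vectors $c_h=(\varphi^j_h(s_h,a_h))_{j\le m}$, $K$ episodes and confidence $\delta/K$. While the list is empty it plays arbitrarily. When $\ell^k$ is revealed, the learner checks whether
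\[
\Big\|\ell^k-\sum_j\alpha_j\varphi^j\Big\|_\infty\le1/K\quad\text{for some }\|\alpha\|_2\le1.
\]
If so, it selects $\alpha$ by a fixed rule and gives the algorithm the feedback generated by $\theta_k=\alpha/\sqrt m$. Otherwise it appends $\ell^k$ to the list and restarts.

To count restarts, use John's theorem to equip the span of $\mathcal L$ with a Euclidean norm satisfying $\|\cdot\|_\infty\le|\cdot|\le\sqrt n\|\cdot\|_\infty$. In orthonormal coordinates let $\Sigma=K^{-2}\mathrm{Id}+\sum_j\varphi^j(\varphi^j)^\top$. If $\ell^\top\Sigma^{-1}\ell\le1$, then $\ell=\sum_j\alpha_j\varphi^j+v/K$ with $\|\alpha\|_2^2+|v|^2\le1$, and the check succeeds. So every restart at least doubles $\det(K^2\Sigma)$. This determinant starts at one and never exceeds $(1+K^3)^n$. Hence there are at most $\bar m=n\log_2(1+K^3)$ restarts, and $m\le\bar m$ throughout.

Apply Theorem~\ref{thm:main} to each run, taking $\theta_k=0$ from the episode that triggers the next restart onwards. This defines a valid adaptive adversary, since $\ell^k$ is chosen before $\pi^k$ is drawn. The triggering episodes cost at most $\bar m$ in total, and the approximation errors cost at most $2$. The regret is therefore $\widetilde O(\bar m\cdot\sqrt{\bar m}\cdot H^7(\bar md)^{7/2}\sqrt{ACK})$, and $\bar m=\widetilde O(dH)$. \qed

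\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:hel}
Let $a,b$ be nonnegative vectors and let $e=\Hel(a,b)$.
\begin{enumerate}
\item[(i)] $\ip{a,g}\le2\ip{b,g}+2e$ for every $g$ with entries in $[0,1]$.
\item[(ii)] $\|a-b\|_1\le2\sqrt{\|b\|_1e}+e$. For probability vectors, $\|a-b\|_1\le2\sqrt e$.
\item[(iii)] (Data processing.) Merging coordinates does not increase $\Hel$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $a_x\le2b_x+2(\sqrt{a_x}-\sqrt{b_x})^2$. For (ii), apply Cauchy--Schwarz to $|a_x-b_x|=|\sqrt{a_x}-\sqrt{b_x}|(\sqrt{a_x}+\sqrt{b_x})$. Part (iii) follows from $\sum_x\sqrt{a_xb_x}\le(\sum_xa_x\sum_xb_x)^{1/2}$.
\end{proof}

\begin{lemma}[Barycentric spanner; \citealp{awerbuch2008online}]\label{lem:spanner}
A compact set spanning a space of dimension $n$ contains a basis of that space in which every element of the set has all coefficients in $[-1,1]$.
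\end{lemma}
When $n<D$, we pad the basis and the coefficients with zeros.

\begin{lemma}\label{lem:mult}
Let $X_t\in[0,1]$ be adapted to a filtration $(\mathcal G_t)$. With probability at least $1-\delta$, for all $k$,
\[
\sum_{t\le k}\E[X_t|\mathcal G_{t-1}]\le2\sum_{t\le k}X_t+2\log(1/\delta).
\]
\end{lemma}
\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t\le k}(\frac12\E[X_t|\mathcal G_{t-1}]-X_t)$ is a supermartingale. Apply Ville's inequality.
\end{proof}

\begin{lemma}[\citealp{abbasi2011improved}, Theorem 1]\label{lem:selfnorm}
Let $\phi_t\in\R^D$ be predictable, let $\zeta_t$ be a conditionally $1$-sub-Gaussian martingale difference sequence, and let $\Lambda_k=\mathrm{Id}+\sum_{t<k}\phi_t\phi_t^\top$. With probability at least $1-\delta$, for all $k$,
\[
\Big\|\sum_{t<k}\phi_t\zeta_t\Big\|^2_{\Lambda_k^{-1}}\le\log\det\Lambda_k+2\log(1/\delta).
\]
\end{lemma}

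\begin{lemma}\label{lem:minimax}
Let $\{F(\cdot\,;x)\}_x$ be continuous convex functions on a compact convex subset of a Euclidean space. Suppose $\min_r\E_{x\sim\nu}F(r;x)\le v$ for every finitely supported $\nu$. Then some $r$ satisfies $F(r;x)\le v$ for all $x$.
\end{lemma}
\begin{proof}
By Sion's minimax theorem, any finitely many of the compact sets $\{r:F(r;x)\le v\}$ have a common point. Hence all of them do.
\end{proof}

\end{document}
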